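\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[The Complexity of Trap-Depth]{The Complexity of Trap-Depth in Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trap-depth of a parity game is the number of rounds needed to win a finite game whose moves are nested traps. Grinshpun, Phalitnonkiat, Rubin and Tarfulea introduced this parameter and showed how to decide whether it is at most $k$ in time $O(mn^{2k-1})$, for games with $n$ vertices and $m$ edges. We study how far this can be improved. We turn any monotone circuit into a parity game of linear size whose trap-depth equals the least weight of a satisfying assignment. The decision problem is therefore NP-hard, in fact NP-complete, and it is W[P]-hard with parameter $k$. For each fixed $k$ we give a combinatorial algorithm running in time $O(n^2d^k\log^{k+1}n)$, where $d\le n$ is the number of priorities. This lowers the exponent of $n$ from $2k+1$ to $k+2$, and under the combinatorial clique hypothesis no combinatorial algorithm has a smaller exponent. With no hypothesis, monotone circuits for the problem need $\Omega(n^{k+2}/\log^{k+2}n)$ gates. We also show that the subtrap problem left open by the same authors is coNP-complete.
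\end{abstract}

\maketitle

\section{Introduction}

In a parity game two players, Even and Odd, push a token forever along the edges of a finite directed graph. Each vertex carries an integer priority, and the parity of the largest priority seen infinitely often names the winner. A trap for one player is a set of vertices inside which the other player can hold the token.

Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT14} replace this infinite game by a finite one. Even names a trap for Odd whose largest priority is even. Inside it, Odd names a trap for Even whose largest priority is odd, and they go on in this way until one of them is stuck. Even wins this \emph{trap-depth game} exactly when she wins the parity game from some vertex, and the same holds with the roles exchanged. The least number of rounds within which one of the players, moving first, can force a win is the \emph{trap-depth}. The algorithm TDA of \cite{GPRT14} decides whether the trap-depth is at most $k$, and if so finds part of a winning region, in time $O(mn^{2k-1})$. Here and below $n$, $m$ and $d$ are the numbers of vertices, edges and distinct priorities.

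Since then parity games have been solved in quasi-polynomial time \cite{CJKLS17,JL17}, and polynomial-time algorithms have recently been announced (see \cite{C26} and the work of OpenAI and of Hajiaghayi and Mittal cited there). Such algorithms say who wins the trap-depth game, but they do not say how quickly. One might expect TDA to admit a similar speed-up. We show that under standard hypotheses it does not, and we identify the exponent that can be reached.

\subsubsection*{Lower bounds}
The first part of the paper (section \ref{sec:lower}) rests on one construction. From a monotone circuit $C$ we build a parity game $G_C$ of linear size in which Even wins every play. Theorem \ref{thm:main} states that
\begin{quote}
the trap-depth of $G_C$ is the least number of variables that must be set to true in order to satisfy $C$.
\end{quote}
So trap-depth is NP-hard to compute, even on graphs of treewidth two, and it inherits the hardness of approximation known for circuits. For each fixed $k\geq1$ and $\varepsilon>0$ we obtain three lower bounds for deciding trap-depth at most $k$ (Theorem \ref{thm:fixed}).
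\begin{enumerate}
\item No combinatorial algorithm runs in time $O(n^{k+2-\varepsilon})$, assuming the combinatorial clique hypothesis.
\item Monotone circuits need $\Omega(n^{k+2}/\log^{k+2}n)$ gates. This is unconditional.
\item No algorithm of any kind runs in time $O(m^{k+1-\varepsilon})$, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search.
\end{enumerate}
We also take up the problem with which \cite{GPRT14} closes. It asks for a polynomial-time test of whether every trap of a Muller game contains a subtrap from a given list. That test is coNP-complete (Theorem \ref{thm:list}).

\subsubsection*{A matching algorithm}
The second part (section \ref{sec:alg}) shows that the exponent $k+2$ is attained. By Theorem \ref{thm:alg}, for each fixed $k$,
\begin{quote}
the set returned by TDA can be computed by a combinatorial algorithm in time $O(n^2d^k\log^{k+1}n)$.
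\end{quote}
In terms of $n$ alone, the bound $O(n^{2k+1})$ of \cite{GPRT14} becomes $O(n^{k+2}\log^{k+1}n)$. Our first lower bound matches the new exponent, and it does so for every polynomial relation $d=n^\alpha$ with $0<\alpha\le1$.

The algorithm lifts a variant of Jurdzi\'nski's progress measures \cite{J00} that captures trap-depth exactly. We shorten the measures with a version of the tree coding of Jurdzi\'nski and Lazi\'c \cite{JL17}. To pay per vertex rather than per edge we use a counting rule, modeled on the $O(n^2)$ algorithm of Chatterjee and Henzinger for B\"uchi games \cite{CH14} and on the cycle detection algorithm of Bender, Fineman, Gilbert and Tarjan \cite{BFGT16}.

\section{Parity Games and Traps}\label{sec:prelim}

A \emph{parity game} $G=(V,E,p)$ consists of a finite directed graph without dead ends and a priority function $p:V\to\mathbb Z$. As in \cite{GPRT14}, Even owns the vertices of even priority and Odd owns the others. All our examples obey this convention, and our algorithm does not depend on it. Running times refer to a random access machine on which a priority fits in a word. Statements of \cite{GPRT14} are numbered as in the arXiv version.

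A nonempty set $X\subseteq V$ is a \emph{subgame} if the induced game $G[X]$ has no dead ends. It is \emph{even} or \emph{odd} according to the parity of its largest priority. For a player $\sigma$, a \emph{$\sigma$-trap} is a subgame that no edge from a vertex of $\sigma$ leaves. In particular, traps are nonempty. The \emph{Even-attractor} of a set $B$ consists of the vertices from which Even can force a visit to $B$. The \emph{distance} of such a vertex is the least number of steps in which she can do so. We use two standard facts \cite{Z98}. A $\sigma$-trap of $G[X]$, where $X$ is a $\sigma$-trap of $G$, is a $\sigma$-trap of $G$. The complement of an Even-attractor is empty or an Even-trap.

\begin{definition}[\cite{GPRT14}]
The \emph{trap-depth game} on $G$, with Even first, starts from $Y_0=V$. In round $i\ge1$, Even chooses an even Odd-trap $X_i$ of $G[Y_{i-1}]$, and then Odd chooses an odd Even-trap $Y_i$ of $G[X_i]$. A player who cannot choose loses. We write $\Delta(G,k)$ if Even can force a win within $k$ rounds; thus $\Delta(G,0)$ is false. The \emph{Even trap-depth} is the least $k$ with $\Delta(G,k)$, or $\infty$ if there is none. The \emph{Odd trap-depth} is defined symmetrically, and the \emph{trap-depth} is the smaller of the two.
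\end{definition}

By \cite[Theorem 3.4]{GPRT14}, a player's trap-depth is finite if and only if that player's winning region is nonempty, and every winning first move lies in that region. Adding $1$ to all priorities exchanges the players, so we state everything for Even.

\begin{definition}
Let $k\geq1$. A game $H$ is \emph{$k$-solid} if $\Delta(H[Y],k-1)$ holds for every odd Even-trap $Y$ of $H$. A \emph{$k$-opening} of $G$ is an even Odd-trap $X$ such that $G[X]$ is $k$-solid.
\end{definition}

The $k$-openings are the first moves that win within $k$ rounds, so $\Delta(G,k)$ says that one exists. The call TDA$(G,\mathrm{Even},k)$ returns the largest $k$-opening, or the empty set if there is none \cite[Theorem 4.1]{GPRT14}.

\begin{lemma}\label{lem:solid}
If $Z$ is an Odd-trap of $G$ and $G[Z]$ is $k$-solid, then $\Delta(G,k)$ holds.
\end{lemma}
\begin{proof}
If $Z$ is even, it is a $k$-opening. Otherwise $Z$ is an odd Even-trap of $G[Z]$, so $G[Z]$ has a $(k-1)$-opening. That set is also an Odd-trap of $G$, and Even wins within $k-1$ rounds by playing it.
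\end{proof}

\section{Trap-Depth and Monotone Circuits}\label{sec:lower}

\subsection{Main Theorem}

A \emph{monotone circuit} $C$ is a directed acyclic graph whose nodes are \emph{inputs} and \emph{gates}. An input has no children and carries one of the variables $1,\dots,q$. Several inputs may carry the same variable. A gate is an AND or an OR of one or more children, and one gate is the \emph{output}. A set $S$ of variables gives each node a truth value when exactly the variables of $S$ are made true. It \emph{satisfies} $C$ if the output is true. We write $w(C)$ for the least size of a satisfying set. As there are no constants, $1\le w(C)\le q$.

\begin{definition}
The vertices of the game $G_C$ are the nodes of $C$, together with a \emph{copy} $a'$ of each input $a$. Priorities and edges are as follows.
\begin{center}
\begin{tabular}{llll}
vertex & priority & owner & successors\\ \hline
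OR gate & $0$ & Even & its children\\
AND gate & $1$ & Odd & its children\\
input $a$ carrying $j$ & $2j+2$ & Even & the copy $a'$\\
its copy $a'$ & $2j+1$ & Odd & the output
\end{tabular}
\end{center}
\end{definition}

The token walks down the circuit and starts again after each input. Even cannot lose, but each variable that she relies on gives Odd one more move in the trap-depth game.

\begin{theorem}\label{thm:main}
Even wins every play of $G_C$, and the trap-depth of $G_C$ is $w(C)$.
\end{theorem}

\begin{corollary}\label{cor:np}
Consider the problem of deciding, given $G$ and $k$, whether $G$ has trap-depth at most $k$.
\begin{enumerate}
\item It is NP-complete, even when the underlying undirected graph has treewidth at most two.
\item It is W[P]-hard with parameter $k$. Unless $\mathrm{FPT}=\mathrm{W[P]}$, there are no computable $f,g$ for which trap-depth at most $k$ can be told from trap-depth above $g(k)$ in time $f(k)n^{O(1)}$.
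\item For every $\varepsilon>0$, it is NP-hard to approximate trap-depth within a factor $2^{\log^{1-\varepsilon}n}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Membership in NP is Corollary \ref{cor:cert} below. Given an undirected graph, let $C$ be the AND, over its edges $ij$, of the OR of two new inputs carrying $i$ and $j$. Then $w(C)$ is the least size of a vertex cover. Removing the output from $G_C$ leaves disjoint paths, so the treewidth is at most two. Statements (2) and (3) are known for $w(C)$, with $n$ the size of $C$; see \cite[Theorem 4 and the remark before it]{M13} and \cite{DS04}, respectively. Theorem \ref{thm:main} transfers them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:basic}
Every subgame of $G_C$ contains the output and an input. Even wins every play of $G_C$, and she is never stuck in the trap-depth game.
\end{lemma}
\begin{proof}
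A subgame contains a cycle. Since $C$ is acyclic and $a$ is the only predecessor of $a'$, every cycle passes through an input, its copy and the output.

Call a subgame \emph{clean} if it contains $a$ whenever it contains $a'$. An input has larger priority than its copy and than every gate, so clean subgames are even. The vertices that a play visits infinitely often form a clean subgame, so Even wins the play. Finally, let $Y$ be a subgame, and delete from it each copy $a'$ with $a\notin Y$. No edge of $G_C[Y]$ enters a deleted vertex. What remains is therefore a clean Odd-trap of $G_C[Y]$, which is a legal move.
\end{proof}

The Odd trap-depth of $G_C$ is thus infinite. Note also that the largest priority of an even subgame is that of an input. The next two propositions complete the proof.

Let $S$ satisfy $C$. A \emph{witness} for $S$ is a set of nodes, all true under $S$, that contains the output, all children of each of its AND gates, and some child of each of its OR gates. The set of all true nodes is one example.

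\begin{proposition}\label{prop:upper}
If $P$ is a witness for $S$ and $|S|\le k$, then $G_C$ has a $k$-opening with at most $2|P|$ vertices.
\end{proposition}
\begin{proof}
Let $X_1$ be $P$ together with the copies of its inputs. This is a clean Odd-trap, and its inputs carry at most $k$ variables. Even plays $X_1$ and afterwards makes arbitrary legal moves. In round $i$ the largest priority of $X_i$ is $2j+2$ for some variable $j$ carried by an input of $X_i$. An odd subset of $X_i$ contains no input carrying $j$. By induction, the inputs of $Y_i$ carry at most $k-i$ variables. Since $Y_i$ must contain an input, Odd is stuck by round $k$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $k<w(C)$, then $\Delta(G_C,k)$ is false.
\end{proposition}
\begin{proof}
We show that Odd can reply in each of the rounds $1,\dots,k$. He maintains a set $S_i$ of at most $i$ variables with the following property:
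\begin{equation}\label{eq:inv}
\text{if an AND gate is in $Y_i$, so are all its children that are false under $S_i$.}
\end{equation}
This holds for $Y_0=V$ and $S_0=\emptyset$.

Suppose that Even plays $X_i$, where $i\le k$. Since AND gates belong to Odd and $X_i$ is an Odd-trap of $G_C[Y_{i-1}]$, property \eqref{eq:inv} holds for $X_i$ and $S_{i-1}$. Let $a$ be an input of largest priority in $X_i$, and let $j$ be its variable. Its only successor $a'$ is in $X_i$ too. Put $S_i=S_{i-1}\cup\{j\}$, and obtain $Y_i$ from $X_i$ by deleting the nodes of $C$ that are true under $S_i$. No copy is deleted. The output lies in $X_i$ and is not deleted, because $|S_i|<w(C)$.

We check that $Y_i$ is an Even-trap of $G_C[X_i]$. An OR gate of $Y_i$ is false, so none of its children is deleted. An input of $Y_i$ keeps its copy, and a copy keeps the output. An AND gate of $Y_i$ has at least one child that is false under $S_i$. Every such child is false under $S_{i-1}$, hence lies in $X_i$, and hence lies in $Y_i$. This also gives \eqref{eq:inv}.

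All vertices of priority $2j+2$ have been deleted, while $a'$ remains. So the largest priority in $Y_i$ is $2j+1$, and $Y_i$ is a legal reply.
\end{proof}

\subsection{Lower Bounds for Fixed $k$}

The \emph{combinatorial clique hypothesis} says that, for all fixed $r\geq3$ and $\varepsilon>0$, no combinatorial algorithm detects an $r$-clique in an $N$-vertex graph in time $O(N^{r-\varepsilon})$; see \cite{ABV18}. The word ``combinatorial'' is informal, and serves to exclude algebraic methods such as fast matrix multiplication. We therefore state the reductions themselves.

\begin{theorem}\label{thm:fixed}
Fix $k\geq1$, and consider the problem of deciding whether a parity game has trap-depth at most $k$.
\begin{enumerate}
\item Let $0<\varepsilon\le\alpha\le1$. If the problem can be solved in time $O(n^{2+\alpha k-\varepsilon})$ on games with $d\le n^\alpha$, then $(k+2)$-cliques can be detected in time $O(N^{k+2-\varepsilon})$. The reduction is combinatorial.
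\item For arbitrarily large $n$ there is a game on $n$ vertices, with a set of optional edges leaving vertices of Even, for which the answer is a monotone function of the optional edges present. Every monotone circuit of fan-in two for this function has $\Omega(n^{k+2}/\log^{k+2}n)$ gates.
\item Let $0<\varepsilon\le1$. If the problem can be solved in time $O(m^{k+1-\varepsilon})$, then satisfiability of Boolean circuits with $r$ inputs and $g\geq r$ gates of fan-in at most two can be decided in time $O(2^{(1-\varepsilon/(k+1))r}g^{k+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} it suffices to express each problem in the form $w(C)\le k$. The encodings are of a familiar kind; compare \cite[Proposition 6]{M13} and \cite{PW10}. Each has $k$ groups of variables $x_{i,a}$, $1\le i\le k$, and is satisfied only by sets that meet every group. A satisfying set of size at most $k$ thus selects exactly one variable from each group. We may use constants: replace \emph{false} by the AND of $k+1$ new variables, and \emph{true} by the OR of all variables. These gates have the intended values under every set of size between $1$ and $k$.

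(1) Let $F$ be a simple graph on a set $U$ of $N$ vertices, and let $A_1,\dots,A_k\subseteq U$ be nonempty. Take a variable $x_{i,a}$ for each $a\in A_i$. For $u\in U$ define the gates
\[
z_{i,u}=\mathit{false}\vee\!\!\bigvee_{a\in A_i,\ au\in E(F)}\!\!x_{i,a},\qquad
y_u=\bigwedge_{i=1}^k z_{i,u},\qquad
e_u=\mathit{false}\vee\!\!\bigvee_{uv\in E(F)}\!\!y_v,
\]
and let
\[
C=\bigwedge_{i=1}^k\ \bigvee_{a\in A_i}\Big(x_{i,a}\wedge\bigwedge_{j\ne i}z_{j,a}\Big)\ \wedge\ \bigvee_{u\in U}(y_u\wedge e_u).
\]
Suppose that $a_1,\dots,a_k$ are selected. The first part of $C$ says that they are pairwise adjacent, and the second that they have two adjacent common neighbors. Hence $w(C)\le k$ if and only if $F$ has a $(k+2)$-clique $a_1,\dots,a_k,u,v$ with $a_i\in A_i$ for all $i$.

The game $G_C$ is built in time $O(N^2)$. It has $N\le n=O(N)$ vertices and $2\sum_i|A_i|+2k+4$ priorities. Split $U$ into $O(N^{1-\alpha})$ blocks of size at most $N^\alpha/(4k)$, and let $(A_1,\dots,A_k)$ range over all $k$-tuples of blocks. For large $N$ each game has $d\le n^\alpha$. The total time is
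\[
O\big(N^{(1-\alpha)k}(N^2+N^{2+\alpha k-\varepsilon})\big)=O(N^{k+2-\varepsilon}).
\]

(2) Take $A_1=\dots=A_k=U$ above. The vertices and priorities of $G_C$ do not depend on $F$. The only edges that do are those from $z_{i,u}$ to an input and those from $e_u$ to a gate $y_v$. We make these the optional edges. They leave OR gates, so adding one cannot increase $w(C)$. Each of them is present exactly when one particular edge of $F$ is. A monotone circuit for our function therefore becomes, after identifying inputs, a monotone circuit that detects $(k+2)$-cliques in $F$. Alon and Boppana \cite{AB87} proved that, for fixed $r\geq3$, a monotone circuit detecting $r$-cliques on $N$ vertices has $\Omega(N^r/\log^rN)$ gates.

(3) Let $D$ be the given circuit. Push its negations to the inputs, which multiplies its size by a constant. After adding at most $k$ dummy inputs, split the inputs into $k+1$ blocks of equal size. Each block has $N=O(2^{r/(k+1)})$ assignments. Take a variable $x_{i,a}$ for each $i\le k$ and each assignment $a$ to block $i$. For a literal $z$ of block $i\le k$, let $y_z$ be the OR of those $x_{i,a}$ for which $a$ makes $z$ true. For each assignment $b$ to the last block, let $D_b$ be a copy of $D$ that reads the constants given by $b$ on that block and reads $y_z$ for every other literal $z$. Put
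\[
C=\bigwedge_{i=1}^k\bigvee_a x_{i,a}\ \wedge\ \bigvee_b D_b .
\]
Then $w(C)\le k$ if and only if $D$ is satisfiable. The game $G_C$ has $O(Ng)$ edges and is built in time $O(Ng)$, which gives the stated bound.
\end{proof}

For a deterministic algorithm, the conclusion of (3) implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, by a theorem of Williams \cite{W13}. We also note for later use that a satisfiable $D$ gives a witness with $O(g)$ nodes, since only one copy $D_b$ is needed. By Proposition \ref{prop:upper}, the game then has a $k$-opening with $O(g)$ vertices.

\subsection{Explicit Lists of Subtraps}

In a Muller game the players are called Red and Blue, the owners of the vertices are part of the input, and traps are defined as above. Problem 5.1 of \cite{GPRT14} asks whether the following can be decided in polynomial time. The answer is no, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:list}
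Given a Muller game $G$ and a list $S_1,\dots,S_t$ of sets of vertices, it is coNP-complete to decide whether every Red-trap $H$ of $G$ contains some $S_i$ that is a Blue-trap of $G[H]$.
\end{theorem}
\begin{proof}
A trap $H$ that fails the test can be checked in polynomial time. For hardness, take a 3-CNF formula in the variables $z_1,\dots,z_r$. Create blue vertices $u_1,\dots,u_r$ and a red vertex for each literal. From $u_i$ there are edges to $z_i$ and $\neg z_i$. Each of these two has a loop and an edge to $u_{i+1}$, with indices taken modulo $r$. The winning condition plays no role.

Going around the cycle, we see that the Red-traps are exactly the sets that contain every $u_i$ and at least one literal of every variable. For each clause $c$, list the set $S_c$ of the negations of its literals. It consists of red vertices with loops, so it is a Blue-trap of every subgame containing it.

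If the formula is unsatisfiable, every Red-trap contains the true literals of some assignment, and so contains $S_c$ for a clause $c$ that this assignment falsifies. If the formula is satisfiable, the $u_i$ and the true literals of a satisfying assignment form a Red-trap that contains no $S_c$.
\end{proof}

\section{A Faster Trap-Depth Algorithm}\label{sec:alg}

This section describes an algorithm Lift$(G,k)$ and proves the following.

\begin{theorem}\label{thm:alg}
Fix $k\geq1$. Then $\mathrm{Lift}(G,k)$ returns the largest $k$-opening of $G$, or the empty set if there is none. It runs in time $O(n^2d^k\log^{k+1}n)$ and space $O(m+n\log n)$.
\end{theorem}

We first describe $k$-solid games by labels subject to local conditions. We then show that a small set of labels suffices, and finally that the labels can be found without reading every edge at every step.

\subsection{Rankings}

Let $\Lambda$ consist of $\infty$ and the even priorities of $G$. We use this same set for all subgames of $G$. A \emph{$k$-label} is a sequence of $k$ pairs
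\[
\ell=(\lambda_1,c_1,\dots,\lambda_k,c_k),\qquad \lambda_i\in\Lambda,\quad \lambda_1\ge\dots\ge\lambda_k,\quad c_i\in\mathbb N .
\]
We call the $\lambda_i$ \emph{thresholds} and the $c_i$ \emph{counters}, and write $\ell|_j$ for the first $j$ pairs. Labels and their truncations are ordered lexicographically, where \emph{larger} thresholds and \emph{smaller} counters come first. We write $\ell'<\ell$ if $\ell'$ comes before $\ell$. An extra element $\top$ comes after all labels.

\begin{definition}
A vertex $v$ with label $\ell$ \emph{accepts} a label $\ell'$ if one of the following holds:
\begin{itemize}
\item $p(v)<\lambda_k$ and $\ell'<\ell$;
\item $p(v)=\lambda_k$ and $\ell'|_{j-1}\le\ell|_{j-1}$, where $j$ is the least index with $\lambda_j=p(v)$.
\end{itemize}
It never accepts $\top$. A \emph{$k$-ranking} of a game gives each vertex a $k$-label so that every vertex of Even accepts the label of some successor, and every vertex of Odd accepts the labels of all its successors.
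\end{definition}

A vertex that accepts a label also accepts all earlier ones. In a ranking we have $p(v)\le\lambda_k$ at every vertex. We will also use the following observation, which is read off from the definition.

\begin{quote}
$(*)$ Suppose that $v$ has label $\ell$, with $p(v)\le\lambda_k$ and $p(v)<\lambda_1$. Then $v$ accepts $\ell'$ if $\ell'|_1<\ell|_1$, and does not if $\ell'|_1>\ell|_1$. If $\ell'|_1=\ell|_1$, then for $k=1$ it does not accept $\ell'$, and for $k>1$ acceptance is unchanged by deleting the first pair of both labels.
\end{quote}

\begin{lemma}\label{lem:rank}
Let $H$ be the game induced by a subgame of $G$. Then $H$ is $k$-solid if and only if it has a $k$-ranking. In that case it has one with all counters at most $n^2+n$.
\end{lemma}
\begin{proof}
We prove both directions by induction on $k$.

Suppose that $H$ has a $k$-ranking, and let $Y$ be an Even-trap of $H$ whose largest priority $q$ is odd. Let $B$ be the set of vertices of $Y$ whose first pair is earliest. A vertex of priority $q$ has $\lambda_1>q$, because no threshold is odd. So every vertex of $B$ has $\lambda_1>q$, and $(*)$ applies to it. Any accepted successor in $Y$ of a vertex of $B$ therefore lies in $B$.

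A vertex of Even in $B$ has an accepted successor, and this lies in $Y$ since $Y$ is an Even-trap. A vertex of Odd in $B$ has a successor in $Y$ and accepts all its successors. Hence $B$ is an Odd-trap of $H[Y]$, and each vertex of $B$ has an accepted successor in $B$. For $k=1$ this contradicts $(*)$, so no such $Y$ exists. For $k>1$, deleting the first pairs gives a $(k-1)$-ranking of $H[B]$. Then $H[B]$ is $(k-1)$-solid by induction, and Lemma \ref{lem:solid} gives $\Delta(H[Y],k-1)$. Thus $H$ is $k$-solid.

Conversely, suppose that $H$ is $k$-solid. For a nonempty set $Z$ of vertices, let $\lambda(Z)$ be the least element of $\Lambda$ that is at least every priority in $Z$. Let $Z_1$ be the vertex set of $H$. We construct a ranking in which no threshold exceeds $\lambda(Z_1)$. As long as $Z_t$ is nonempty, it will be an Even-trap of $H$, and we choose $B_t\subseteq Z_t$ as follows.
\begin{itemize}
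\item If $Z_t$ is even, $B_t$ is its set of vertices of largest priority.
\item If $Z_t$ is odd, $B_t$ is a $(k-1)$-opening of $H[Z_t]$. One exists because $H$ is $k$-solid. This case does not arise for $k=1$.
\end{itemize}
Let $A_t$ be the Even-attractor of $B_t$ in $H[Z_t]$, and put $Z_{t+1}=Z_t\setminus A_t$.

A vertex of $A_t$ at distance $a$ from $B_t$ receives the first pair $(\lambda(Z_t),tn+a)$. Since $\lambda(Z_t)$ does not increase with $t$, these pairs are ordered first by $t$ and then by $a$. If $Z_t$ is odd, the remaining pairs on $B_t$ come from a $(k-1)$-ranking of $H[B_t]$. By induction we can take its thresholds to be at most $\lambda(B_t)\le\lambda(Z_t)$. All other pairs on $A_t$ are $(\lambda(Z_t),0)$. In every case $p(v)\le\lambda_k$.

If $Z_t$ is even and $v\in B_t$, all thresholds of $v$ equal $p(v)$, so $v$ accepts every label. Every other $v\in A_t$ has $p(v)<\lambda(Z_t)$, and so satisfies $(*)$. In particular it accepts any successor outside $Z_t$. If $v\notin B_t$, then some successor in $Z_t$ (for Even) or every successor in $Z_t$ (for Odd) lies in $A_t$ at a smaller distance, and is accepted. If $Z_t$ is odd and $v\in B_t$, the condition at $v$ follows from the ranking of $H[B_t]$, since $B_t$ is an Odd-trap of $H[Z_t]$.
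\end{proof}

\begin{corollary}\label{cor:cert}
Deciding whether $G$ has trap-depth at most $k$, given $G$ and $k$, is in NP.
\end{corollary}
\begin{proof}
The trap-depth game lasts at most $n$ rounds, so we may assume $k\le n$. Guess the player, a first move, and a $k$-ranking of it as in Lemma \ref{lem:rank}.
\end{proof}

\subsection{Cells}

From now on $k$ is fixed. Let $h$ be least with $2^h>2n$, and let $T$ be the complete binary search tree on $\{1,\dots,2^h-1\}$. For a node $y$, let $T_y$ be the set consisting of $y$ and its descendants, which is an interval of integers. Let $L$ be the set of labels with $c_1\in T$ and $c_{i+1}\in T_{c_i}$ for all $i<k$.

We arrange $L$ in a tree of \emph{cells}. Each cell is a set of labels and is \emph{attached} to a node of $T$. A \emph{prefix} is a truncation $\pi=\ell|_j$ with $\ell\in L$ and $0\le j\le k$. Write $c(\pi)$ for its last counter, or for the root of $T$ if $j=0$. There are two kinds of cell.
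\begin{itemize}
\item The cell $[\pi]$ consists of the labels of $L$ that extend $\pi$. It is attached to $c(\pi)$. If $j=k$ it is a leaf. Otherwise its children are the cells $[\pi,\lambda,c(\pi)]$, where $\lambda\in\Lambda$ exceeds no threshold of $\pi$.
\item For such a $\lambda$ and for $y\in T_{c(\pi)}$, the cell $[\pi,\lambda,y]$ consists of the labels of $[\pi]$ with $\lambda_{j+1}=\lambda$ and $c_{j+1}\in T_y$. It is attached to $y$. Its children are the cell $[\pi']$, where $\pi'$ is $\pi$ followed by $(\lambda,y)$, and the cells $[\pi,\lambda,y']$ for the children $y'$ of $y$ in $T$.
\end{itemize}
Cells with different names count as different, even if they are equal as sets. Every cell is an interval of $L$, and the children of a cell partition it. The root is $L$, the leaves are the single labels, and the depth is $O(h)$. The \emph{capacity} of a cell $J$ attached to $y$ is $\kappa(J)=|T_y|$. We write $b(J)$ for the number of children of $J$, with $b(J)=1$ for a leaf.

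\begin{lemma}\label{lem:count}
Summing over all cells, we have $\sum_J b(J)=O(2^hd^kh^{k-1})$ and $\sum_J\kappa(J)b(J)=O(2^hd^kh^k)$.
\end{lemma}
\begin{proof}
Fix $y\in T$. In the name of a cell attached to $y$, each counter is $y$ or an ancestor of $y$, so it has at most $h$ possible values. Each threshold has at most $d+1$. Hence there are $O(d^kh^{k-1})$ cells $[\pi,\lambda,y]$, each with $b\le3$. There are $O(d^kh^{k-1})$ leaves attached to $y$. There are $O(d^{k-1}h^{k-1})$ other cells $[\pi]$ attached to $y$, each with $b\le d+1$. So the cells attached to $y$ have $\sum b(J)=O(d^kh^{k-1})$. Now sum over $y$, using $|T|<2^h$ and $\sum_y|T_y|\le h2^h$.
\end{proof}

The next lemma says that every opening has a ranking in $L$ that crowds no cell.

\begin{lemma}\label{lem:target}
Let $X$ be a $k$-opening of $G$. There are values $\mu^*_v,\nu^*_v\in L\cup\{\top\}$, for $v\in V$, such that:
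\begin{enumerate}
\item $\mu^*$ is a $k$-ranking of $G[X]$, and $\mu^*_v=\top$ for $v\notin X$;
\item $\nu^*_v$ is the minimum (if $v$ belongs to Even) or the maximum (if $v$ belongs to Odd) of $\mu^*_w$ over the successors $w$ of $v$ in $G$;
\item each cell $J$ contains at most $\kappa(J)$ of these $2n$ values, counted with multiplicity.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{lem:rank} gives values satisfying (1) and (2), except that they need not lie in $L$. List those different from $\top$ in increasing order, with multiplicity, at positions $1,2,\dots$. All these positions are nodes of $T$. For each nonempty truncation $\pi$ of a listed label, the positions of the labels extending $\pi$ form an interval $I_\pi$. Let $y_\pi$ be the lowest common ancestor of $I_\pi$ in $T$. As $T$ is a search tree, $y_\pi\in I_\pi\subseteq T_{y_\pi}$. In each listed label $\ell$, replace the counter $c_j$ by $y_{\ell|_j}$, for every $j$.

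The intervals $I_{\ell|_j}$ are nested, so the new labels lie in $L$. Equal truncations stay equal. Suppose that two labels first differ in their $j$th pairs. If the thresholds there differ, the comparison is unchanged. If only the counters differ, the two intervals are disjoint and come in the order of the old counters, so the new counters come in that order too. All comparisons between truncations are thus preserved, and with them (1) and (2).

The root cell satisfies (3) because $2n\le|T|$. If a new label lies in another cell, attached to $y$, then one of its counters $y_\pi$ lies in $T_y$. Its position then lies in $I_\pi\subseteq T_{y_\pi}\subseteq T_y$. This proves (3).
\end{proof}

\subsection{The Algorithm}

The algorithm keeps two \emph{estimates} $\mu_v,\nu_v\in L\cup\{\top\}$ for each vertex $v$. They start at the first label of $L$ and only increase. We write $Z=\{v:\mu_v\ne\top\}$.

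Each edge $(v,w)$ gives a \emph{link}, which is an ordered pair of estimates. The link is $(\nu_v,\mu_w)$ if $v$ belongs to Even, and $(\mu_w,\nu_v)$ if $v$ belongs to Odd. Different edges give different links. By Lemma \ref{lem:target}(2), the starred values satisfy $x^*\le y^*$ for every link $(x,y)$.

A link is \emph{awake}, \emph{asleep} or \emph{retired}. All links start awake, and only awake links are inspected. For each estimate $y$ and cell $J$ there is a tally $t(y,J)$, initially $0$.

\begin{algorithm}
\caption{Inspect$(x,y)$}
\begin{algorithmic}[1]
\STATE $y:=\max(x,y)$
\IF{$y=\top$}
\STATE retire the link
\ELSE
\STATE $J:=$ the lowest cell containing both $x$ and $y$
\STATE $t(y,J):=t(y,J)+1$
\IF{$t(y,J)>\kappa(J)b(J)$}
\STATE $y:=$ the first element of $L\cup\{\top\}$ after $J$ \quad (a \emph{jump}; the link stays awake)
\ELSIF{$x=y$}
\STATE put the link to sleep until $x$ or $y$ changes \quad (the link is \emph{tight})
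\ELSE
\STATE put the link to sleep until $x$ leaves the child of $J$ that now contains it
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

A tight link has $x=y$ for as long as it sleeps. Any other sleeping link has $x<y$, because $y$ lies beyond the child of $J$ that contains $x$. The idea behind the jump is that a link is inspected often only if its two estimates stay close, and too many estimates cannot belong close together.

To \emph{advance} an estimate is to replace it by the next element of $L\cup\{\top\}$.

\begin{algorithm}
\caption{Lift$(G,k)$}
\begin{algorithmic}[1]
\LOOP
\IF{some link $(x,y)$ is awake}
\STATE Inspect$(x,y)$
\ELSIF{some $v$ of Even has $\nu_v\ne\top$ and no edge from $v$ has a tight link}
\STATE advance $\nu_v$ \quad (rule A)
\ELSIF{some $v\in Z$, with label $\mu_v$, does not accept $\nu_v$}
\STATE advance $\mu_v$ \quad (rule B)
\ELSIF{$Z$ is nonempty and its largest priority is odd}
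\STATE $\mu_v:=\top$ for some $v\in Z$ of that priority \quad (rule C)
\ELSE
\RETURN $Z$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

We begin with a bound used both for correctness and for the running time. An inspection is \emph{at} $J$ if it increases a tally $t(y,J)$.

\begin{lemma}\label{lem:inspect}
Each link is inspected at most $b(J)$ times at any cell $J$.
\end{lemma}
\begin{proof}
Cells are intervals and estimates increase, so an estimate never returns to a cell that it has left. Consider an inspection of $(x,y)$ at $J$. If it causes a jump, then $y$ leaves $J$. Otherwise the link falls asleep. If $J$ is a leaf, the link wakes only when $x$ or $y$ has left $J$. If $J$ is not a leaf, it wakes only when $x$ has left its child of $J$. In the last case, $x$ lies in a later child of $J$ at any later inspection at $J$.
\end{proof}

\subsubsection{Completeness}

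\begin{proposition}\label{prop:complete}
Every $k$-opening $X$ is contained in $Z$ throughout the run.
\end{proposition}
\begin{proof}
Take the starred values of Lemma \ref{lem:target} for $X$. We show that every estimate $x$ always satisfies $x\le x^*$. This implies $X\subseteq Z$, and it holds at the start. We go through the five ways in which an estimate can change.

The assignment $y:=\max(x,y)$ is safe, since $x\le x^*\le y^*$.

Suppose that $y$ jumps out of $J$. Then $t(y,J)>\kappa(J)b(J)$, so by Lemma \ref{lem:inspect} more than $\kappa(J)$ different links $(x,y)$ have been inspected at $J$. Each of these estimates $x$ has been in $J$, so $\min J\le x^*\le y^*$. If we had $y^*\le\max J$, all these values $x^*$ would lie in $J$, contrary to Lemma \ref{lem:target}(3). Hence $y^*$ lies after $J$, and the jump is safe.

When rule A is applied to $v$, each link $(\nu_v,\mu_w)$ is retired, or is asleep and not tight. In both cases $\nu_v<\mu_w\le\mu_w^*$. Taking the minimum over $w$ gives $\nu_v<\nu^*_v$.

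Suppose that rule B is applied to $v$ while $\mu_v=\mu^*_v$. Then $v\in X$. Since $X$ is an Odd-trap ranked by $\mu^*$, the vertex $v$ with label $\mu_v^*$ accepts $\nu^*_v$. So it accepts $\nu_v\le\nu^*_v$ as well, and the rule does not apply. Hence rule B is applied only when $\mu_v<\mu^*_v$.

Finally, suppose that rule C is applied to $v$. The set $X$ is even and is contained in $Z$, so it does not contain $v$. Hence $\mu^*_v=\top$.
\end{proof}

\subsubsection{Soundness}

\begin{proposition}\label{prop:sound}
The returned set $Z$ is empty or a $k$-opening.
\end{proposition}
\begin{proof}
On return, no link is awake and no rule applies. Let $v\in Z$. By rule B, $v$ accepts $\nu_v$, and in particular $\nu_v\ne\top$. If $v$ belongs to Even, then by rule A some successor $w$ has $\mu_w=\nu_v$. If $v$ belongs to Odd, then none of the links $(\mu_w,\nu_v)$ is retired, so every successor $w$ has $\mu_w\le\nu_v$. In both cases these successors lie in $Z$ and their labels are accepted. So if $Z$ is nonempty, it is an Odd-trap and $\mu$ is a $k$-ranking of $G[Z]$. By Lemma \ref{lem:rank}, $G[Z]$ is $k$-solid, and by rule C the set $Z$ is even.
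\end{proof}

\subsubsection{Runtime}

Once $t(y,J)$ exceeds $\kappa(J)b(J)$, the estimate $y$ leaves $J$ for good. At most $m\le n^2$ inspections retire a link. By Lemma \ref{lem:count}, the number of inspections is therefore at most
\[
m+2n\sum_J\big(\kappa(J)b(J)+1\big)=O(n^2d^k\log^kn).
\]
Estimates change at most $2n|L|$ times. This is within the same bound, since $|L|$ is the number of leaves. Every pass through the main loop, other than the last, is an inspection or changes an estimate.

The tree of cells is not stored. After sorting $\Lambda$, we can move between neighboring cells by arithmetic on their names. Each estimate stores the path of $O(h)$ cells that contain its current value. With each of these it stores its tally and a doubly linked list of the links to be woken when it leaves that cell. A sleeping link is on one list, or on two if it is tight. An inspection or a change of value then takes time $O(h)$, apart from waking links. We charge each waking to the inspection that put the link to sleep.

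For rules A and B we keep the number of tight links of each vertex, and retest a vertex only when this number or one of its estimates changes. For rule C we move a pointer down the list of vertices sorted by priority. The total time is $O(n^2d^k\log^{k+1}n)$, and the space is $O(m+n\log n)$. With Propositions \ref{prop:complete} and \ref{prop:sound}, this proves Theorem \ref{thm:alg}.

\subsubsection{Small Openings}

A simpler version of the algorithm does better on sparse games with small openings.

\begin{proposition}\label{prop:small}
Fix $k\geq1$. Given $G$ and $s\geq2$, in time $O(msd^k\log^ks)$ one can compute a set that is empty or a $k$-opening, and that contains every $k$-opening with at most $s$ vertices.
\end{proposition}
\begin{proof}
Take $h$ least with $2^h>s$, and omit the jumps. If $|X|\le s$, the proof of Lemma \ref{lem:target}, listing only the values $\mu^*_v$, gives parts (1) and (2) of that lemma. Part (3) was needed only for jumps. So Proposition \ref{prop:complete} holds for such $X$, and Proposition \ref{prop:sound} is unaffected. By Lemmas \ref{lem:count} and \ref{lem:inspect}, there are $O(m\sum_Jb(J))=O(msd^k\log^{k-1}s)$ inspections and changes of value. Each costs $O(\log s)$.
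\end{proof}

\section{Summary and Critical Remarks}

Theorems \ref{thm:fixed} and \ref{thm:alg} together give the following.
\begin{quote}
Assume the combinatorial clique hypothesis, and fix $k\geq1$ and $0<\alpha\le1$. On games with at most $n^\alpha$ priorities, the optimal exponent of $n$ for deciding trap-depth at most $k$ by a combinatorial algorithm is $2+\alpha k$.
\end{quote}
For $k=1$ the bound $O(mn)$ of \cite{GPRT14} already has the exponents in parts (1) and (3) of Theorem \ref{thm:fixed}, and on sparse games it is better than ours. In the worst case over all $m$ and $d$, our exponent is smaller than that of \cite{GPRT14} for every $k\geq2$. On sparse games it is smaller for every $k\geq3$.

The lower bounds have different scopes. To our knowledge the combinatorial clique hypothesis is open; the recent algorithm of Cui, Liu and Woodruff \cite{CLW26} saves a subpolynomial factor. The hypothesis says nothing about algebraic algorithms. The bound for monotone circuits needs no hypothesis, but Lift is not a monotone circuit, and we do not claim a matching upper bound in that model. The third bound covers all algorithms and concerns general circuits. None of the three uses the Exponential Time Hypothesis or its strong form, whose refutation has been announced \cite{O26}.

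We know of no earlier lower bound for computing trap-depth, and of no earlier improvement on the running time of TDA. The closest results concern other problems. Huth, Kuo and Piterman \cite{HKP13} showed that the Rabin index of a parity game is NP-hard to compute. Chatterjee, Dvo\v r\'ak, Henzinger and Loitzenbauer \cite{CDHL16} proved conditionally optimal bounds for generalized B\"uchi games. Daviaud, Jurdzi\'nski and Thejaswini \cite{DJT20} solve parity games in time polynomial in $n$ and linear in $(d/2k)^k$, where $k$ is the Strahler number, which they identify with Lehtinen's register number. That parameter is $O(\log n)$ in every game, whereas trap-depth can be linear in $n$.

Our hardness results are about measuring a game, and the games $G_C$ are trivial to solve. Likewise, Theorem \ref{thm:list} is consistent with Horn's polynomial-time algorithm for explicit Muller games \cite{H08}. It shows that the general subroutine proposed in \cite{GPRT14} cannot supply another such algorithm unless $\mathrm P=\mathrm{NP}$.

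One gap remains when time is measured by the number of edges. Suppose that circuits of polynomial size cannot be tested for satisfiability exponentially faster than by exhaustive search. The satisfiable instances in the proof of Theorem \ref{thm:fixed}(3) then give games with openings of size $\log^{O(1)}m$. Proposition \ref{prop:small} finds such openings in time $m^{k+1}\log^{O(1)}m$. So, under this assumption, $k+1$ is the exact exponent of $m$ for finding openings of polylogarithmic size. For openings of any size and $k\geq2$, we know only that the exponent lies between $k+1$ and $k+2$.

\begin{problem}
For fixed $k\geq2$, can one decide in time $m^{k+1+o(1)}$ whether a parity game has trap-depth at most $k$?
\end{problem}

\end{document}
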